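\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\relu}{ReLU}
\title{Last Iterate Collapse in Overparameterized GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that with minibatch gradients, last iterate convergence in overparameterized GANs can be temporary. For a ReLU generator of large width $m$, Predictive Methods and Optimistic Mirror Descent first reach the optimum up to the noise level. After order $m$ steps, their error exceeds any prescribed constant, however small the noise and the constant step size are. The cause is a drift along the set of equilibria, which we compute exactly. Against a discriminator with fixed whitened features, it is gradient ascent on a function that behaves like the log determinant of the neural tangent kernel. Consensus Optimization, which coincides with Predictive Methods at infinite width, has a bias of the opposite sign.
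\end{abstract}

\section{Introduction}

The Neural Tangent Kernel (NTK) \cite{jacot} lets one replace a game between wide networks by a game between linear models. This has led to convergence theorems for the average iterate \cite{liao} and, with exact gradients and regularized payoffs, for the last iterate \cite{balaji,patel}. For unregularized bilinear payoffs, the usual methods are Implicit Update (IU), Predictive Methods (PM, or extragradient), Optimistic Mirror Descent (OMD) and Consensus Optimization (CO) \cite{daskalakis,liang,mescheder}. Du \cite{du} argued that for wide networks IU and PM enter a small neighborhood of the optimum and stay there. That paper leaves OMD and CO open, and it looks for a reason to stop training early. In practice there is such a reason: large GANs often train well for a long time and then collapse \cite{brock}.

In this paper, we follow all four methods far past the time for which the linear approximation is valid, in the case where the real data come in minibatches. The main result, Theorem \ref{thm:collapse}, is that \emph{early stopping is necessary} for PM and OMD. The game is solvable, the initial kernel is well conditioned, the noise is bounded, and the infinite width dynamics stay near the optimum forever. Nevertheless, at every large width $m$, the last iterate leaves any given neighborhood of the optimum after $\Theta(m)$ steps. For OMD, the time bound does not depend on the size of the neighborhood.

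The reason is that the prediction which damps the rotation of the game also enlarges the generator's kernel. Theorem \ref{thm:bias} gives this implicit bias in closed form for any smooth generator, and shows that CO reverses its sign. Theorem \ref{thm:normalized} proves a corresponding instability for normalized generators of any depth against nonlinear features. Theorem \ref{thm:fix} removes the growth of the kernel at the cost of one more generator gradient per step.

\section{Brief Overview of Du's Approach and Related Work}

The argument of \cite{du} splits each step into a step of the bilinear game, which contracts by a factor $1-\beta$ \cite{liang}, and an error of size at most $\alpha$. The distance $d_t$ to the optimum then satisfies
$$d_{t+1}\le(1-\beta)d_t+\alpha,\qquad\text{so}\qquad d_t\le(1-\beta)^td_0+\alpha/\beta .$$
Bounded noise only increases $\alpha$, so the same reasoning seems to cover minibatches. However, the bound on $\alpha$ assumes that the weights remain in a ball of radius $o(\sqrt m)$ around their initial values. We will see that with noise this assumption fails, and that the conclusion fails with it.

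Noise is already known to harm extragradient in linear games. Multiplicative noise can make it diverge \cite{chavdarova}, and bounded additive noise can keep it at a positive, bounded distance from the optimum \cite{hsieh}. The collapse studied here does not occur in the linear game.

The idea of following a slow, noise driven motion along a manifold of solutions is due to Katzenberger \cite{katzenberger}. In minimization it shows that SGD with label noise moves to flatter minima \cite{blanc,li}, and there is a similar result for sharpness aware minimization \cite{wen}, whose ascent step is the reverse of the predictive step of PM. In games, modified equations \cite{rosca,compagnoni} show that discretization adds gradient norm terms to the players' losses. In particular, the sign of this term for extragradient can be read off from \cite{compagnoni}. Those approximations hold for small steps and bounded time. To our knowledge, the long time drift of these methods at a fixed step size, and the collapse it causes in wide networks, have not been established before.

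\section{Last Iterate Results}

The generator has weights $\theta$ and output $f(\theta)\in\R^n$. The discriminator has weights $\omega$ and output $g(\omega)\in\R^n$. They respectively minimize and maximize
$$U_\zeta(\theta,\omega)=g(\omega)^T\big(f(\theta)-y-\zeta\big).$$
Here $y$ is a vector of statistics of the data and $y+\zeta$ is its minibatch estimate. An invertible matrix between the two factors can be absorbed into $g$. The errors $\zeta_t$ are i.i.d., with mean zero, covariance $\Sigma\succ0$ and $|\zeta_t|\le\sigma$. For example, a Wasserstein GAN whose discriminator combines fixed features $\psi$ has $g(\omega)=\omega$ and $f(\theta)=\E_z\psi(G_\theta(z))$. The expectation over the latent variable $z$ is always taken exactly.

Write $x=(\theta,\omega)$ and $V(x,\zeta)=(\nabla_\theta U_\zeta,-\nabla_\omega U_\zeta)$, and fix a step size $\eta>0$. Three of the methods have the form $x_{t+1}=x_t-\eta V(x_{t+1/2},\zeta_t)$, with
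$$x_{t+1/2}=x_{t+1}\ \ \text{(IU)},\qquad x_{t+1/2}=x_t-\eta V(x_t,\zeta'_t)\ \ \text{(PM)},\qquad x_{t+1/2}=2x_t-x_{t-1}\ \ \text{(OMD)}.$$
In PM we allow either the same batch, $\zeta_t'=\zeta_t$, or a fresh independent one. In OMD we set $x_{-1}=x_0$, and the points $x_{t+1/2}$ obey the familiar two step recursion. The CO update is
$$x_{t+1}=x_t-\eta V(x_t,\zeta_t)-\tfrac{\eta^2}{2}\nabla_x|V(x_t,\zeta_t)|^2 .$$

We treat two regimes together, each with a small parameter $\epsilon$.
\begin{itemize}
\item \emph{Large width.} Each of $f,g$ is $m^{-1/2}$ times a sum over $m$ neurons. Put $\epsilon=m^{-1/2}$, $\Phi=\epsilon(f,g)$ and $r^*=(y,0)$. The inner product on weights is $1/m$ times the Euclidean one, and $\norm{x}$ is the largest Euclidean norm of a single neuron.
\item \emph{Small noise.} The networks are fixed and the noise is $\epsilon\zeta_t$. Put $\Phi=(f-y,g)$ and $r^*=0$. The inner product and the norm are Euclidean.
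\end{itemize}
From now on, gradients, Hessians and adjoints on the space of all weights refer to this inner product. Let $J$ be the derivative of $\Phi$. In both regimes $K=JJ^*=\operatorname{diag}(K_f,K_g)$ is the usual NTK, and
$$V(x,\zeta)=\epsilon J(x)^*w(r(x),\zeta),\qquad r(x)=\Phi(x)/\epsilon-r^*,\qquad w((p,g),\zeta)=(g,\zeta-p).$$
At large width, the residual $r=(f-y,g)$ is the error of the outputs. We write $r_t=r(x_t)$.

If the kernel were frozen at a value $K\succ0$, the residual would follow the \emph{linear model}
\begin{equation}\label{eq:linear}
r_{t+1}=r_t+Kv_t,\qquad v_t=-\eta w(r_t+Ku_t,\zeta_t),\qquad
u_t=\begin{cases}v_t&\text{IU},\\-\eta w(r_t,\zeta'_t)&\text{PM, CO},\\v_{t-1}&\text{OMD},\end{cases}
\end{equation}
where $\zeta_t'=\zeta_t$ for CO. Its state $Y_t$ is $r_t$, or $(r_t,v_{t-1})$ for OMD, and $Y_{t+1}$ is $A(K)Y_t$ plus a linear function of the current noise. Call $K$ \emph{stable} if the matrix $A(K)$ has spectral radius below one. In that case let $\E_K$ denote expectation under the stationary solution of \eqref{eq:linear}, which has mean zero. Define
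$$M(K)=\E_K\big[v_t(K^{-1}r_t)^T+N_t\big],\qquad N_t=\begin{cases}v_tu_t^T&\text{IU, PM, OMD},\\-u_tu_t^T&\text{CO}.\end{cases}$$
Stationary second moments solve a Lyapunov equation, so they are smooth in $K$. Let $M_f$ be the generator's diagonal block of $M$, and let $\Delta=M_f+M_f^T$.

The first lemma evaluates these quantities. Let $o_k$ be orthonormal eigenvectors of $\eta^2K_g^{1/2}K_fK_g^{1/2}$, let $S_k$ be the eigenvalues, and put $\nu_k=o_k^TK_g^{1/2}\Sigma K_g^{1/2}o_k$. Define $S_*$ and $\mu$ by the following table.
$$\renewcommand{\arraystretch}{2}
\begin{array}{c|cccc}
&\text{IU}&\text{PM, same batch}&\text{PM, fresh batch}&\text{OMD}\\\hline
S_*&\infty&1&1&1/3\\
\mu(S)&\dfrac{2}{4+S}&\dfrac{2(1-S)^2}{4-3S+S^2}&\dfrac{2(1-S)}{4-3S+S^2}&\dfrac{2}{(1+S)(4+9S)}
\end{array}$$
In every column $\mu>0$ on $(0,S_*)$ and $\mu(0)=1/2$.

\begin{lemma}\label{lem:linear}
\begin{enumerate}
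\item[(a)] $K\succ0$ is stable if and only if every $S_k<S_*$.
\item[(b)] For stable $K$,
$$o_k^TK_g^{-1/2}\Delta K_g^{-1/2}o_k=\eta^4\nu_k\frac{\mu(S_k)}{S_k},\qquad\text{and hence}\qquad\tr(K_f\Delta)=\eta^2\sum_k\nu_k\mu(S_k).$$
If $K_g=I$ and $\Sigma$ is a multiple of $I$, then $M_f$ is diagonal in the basis $o_k$.
\item[(c)] For PM and OMD, writing $r=(p,g)$,
$$\E_K[p^TK_gp]=\sum_k\nu_k\alpha_+(S_k),\qquad\E_K[g^TK_g^{-1}g]=\eta^2\sum_k\nu_k\frac{\alpha_-(S_k)}{S_k},$$
where $\alpha_\pm\ge0$, $\alpha_+(S)\to\infty$ as $S\uparrow S_*$, and $\alpha_-(S)\to1/2$ as $S\downarrow0$.
\end{enumerate}
Parts (a) and (b) also hold for CO, with $S_*=1$ and a smooth negative function $\mu$ that tends to $-3/2$ as $S\downarrow0$.
\end{lemma}

\begin{proof}
Let $O$ have columns $o_k$, let $\Omega=\operatorname{diag}(\sqrt{S_k}/\eta)$, and put $T=K_g^{-1/2}O\Omega^{1/2}$. Then
$$T^{-1}K_fT^{-T}=T^TK_gT=\Omega .$$
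Represent $r=(p,g)$ by the complex vector $q=T^{-1}p+iT^Tg$, and represent $Ku,Kv$ in the same way by $\hat u,\hat v$. The model splits into $n$ scalar recursions. The $k$th is driven by $(T^{-1}\zeta)_k$, which has variance $\nu_k/\Omega_{kk}$. By linearity it is enough to study one recursion with real noise of variance one. With $s=\sqrt S$, it reads
\begin{equation}\label{eq:mode}
q_{t+1}=q_t+\hat v_t,\qquad\hat v_t=is(q_t+\hat u_t-\zeta_t).
\end{equation}

The generator's component of $v$ is $K_g^{1/2}O\Omega^{-3/2}\re\hat v$, and likewise for $u$ and $K^{-1}r$. So for IU, PM and OMD, the formulas in (b) hold with
\begin{equation}\label{eq:mu}
S\mu(S)=2\E\big[\re\hat v_t\,\re(q_t+\hat u_t)\big]=2\re\E[\zeta_t\hat v_t]+s^{-1}\im\E[\hat v_t^2].
\end{equation}
The second equality uses $\re(q_t+\hat u_t)=\zeta_t+s^{-1}\im\hat v_t$. If $K_g=I$ and $\Sigma$ is scalar, different recursions have uncorrelated noise, so $M_f$ is diagonal. The formulas in (c) hold with $\alpha_\pm=(\E|q|^2\pm\re\E q^2)/2$. It remains to compute these moments.

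For IU and PM, \eqref{eq:mode} becomes $q_{t+1}=\rho q_t+\beta_t$, where
$$\rho=\frac1{1-is},\quad\beta_t=(1-\rho)\zeta_t\quad\text{(IU)},\qquad\rho=1+is-S,\quad\beta_t=S\zeta_t'-is\zeta_t\quad\text{(PM)}.$$
Thus $|\rho|^2$ is $1/(1+S)$ or $1-S+S^2$, which gives (a). Also
$$\E q^2=\frac{\E\beta^2}{1-\rho^2},\qquad\E\hat v^2=\frac{2\E\beta^2}{1+\rho},\qquad\E[\zeta_t\hat v_t]=\E[\zeta_t\beta_t].$$
For IU, PM with the same batch and PM with a fresh batch, the right side of \eqref{eq:mu} is therefore
$$\frac{2S}{1+S}-\frac{6S}{(1+S)(4+S)},\qquad2S-\frac{2S(3-S)}{4-3S+S^2},\qquad0+\frac{2S(1-S)}{4-3S+S^2},$$
in agreement with the table. For both versions of PM we have $\E|q|^2=(1+S)/(1-S)$ and $|\E q^2|\le2s$, which gives (c).

For OMD, \eqref{eq:mode} becomes
$$q_{t+1}=(1+2is)q_t-isq_{t-1}-is\zeta_t .$$
The characteristic roots $\frac12+is\pm\frac12\sqrt{1-4S}$ lie in the open unit disc exactly when $0<S<1/3$. The Yule--Walker equations, without and with complex conjugation, give
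\begin{align*}
\E[q_tq_{t-1}]&=\rho_1\E q^2,&\rho_1&=\frac{1+2is}{1+is},&(1-\rho_1^2)(1+S)\,\E q^2&=-S,\\
\E[q_t\bar q_{t-1}]&=\rho_2\E|q|^2,&\rho_2&=\frac{1-2S+is}{1-S},&(1-|\rho_2|^2)(1-S)\,\E|q|^2&=S.
\end{align*}
It follows that
$$\E|q|^2=\frac{1-S}{1-3S},\qquad\E q^2=\frac{-is(1+is)}{(1-is)(2+3is)},\qquad\E\hat v^2=2(1-\rho_1)\E q^2=\frac{-2S}{2+3S+is}.$$
Since $\E[\zeta_t\hat v_t]=-is$, we obtain the last column of the table, and (c) as well.

Finally, CO has the same linear model as PM with the same batch. Stationarity of $\E(\re q_t)^2$ gives $2\E[\re\hat v_t\re q_t]=-\E(\re\hat v_t)^2$. So (b) holds with
$$S\mu(S)=-\E(\re\hat v)^2-2\E(\re\hat u)^2<0 .$$
As $S\downarrow0$ we have $\re\hat u=-s\im q$ and $\re\hat v=-s\im q+O(S)$ in $L^2$, while $\E(\im q)^2\to1/2$. Hence $\mu\to-3/2$.
\end{proof}

The second lemma describes the true weights over $\epsilon^{-2}$ steps. Let $\Pi=I-J^*K^{-1}J$ be the orthogonal projection onto the kernel of $J$. For a $2n\times2n$ matrix $N$, put
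$$B_x(N)=\sum_{k,l}N_{kl}\,\nabla^2\Phi_k(x)\nabla\Phi_l(x).$$
The \emph{slow flow}, which preserves $\Phi$, is
\begin{equation}\label{eq:flow}
\frac{d\bar x}{d\tau}=\Pi(\bar x)\,B_{\bar x}\big(M(K(\bar x))\big).
\end{equation}

\begin{lemma}\label{lem:average}
Let $\bar x(\tau)$, $0\le\tau\le\tau_1$, solve \eqref{eq:flow} with $\Phi(\bar x(0))=0$. Suppose that $K(\bar x(\tau))$ stays in a compact set $\mathcal C$ of stable kernels. Suppose also that within distance $d_0$ of the curve, $J$, $J^*$ and their first two derivatives have operator norm at most $\Lambda$. Start the method at $x_0=\bar x(0)$, and fix a polynomial $P$ of degree at most two. Then with probability at least $1-C\epsilon^{1/4}$, for all $t\le\tau_1/\epsilon^2$ and $\tau\le\tau_1$,
\begin{gather}
\norm{x_t-\bar x(\epsilon^2t)}\le C\epsilon^{1/4},\qquad|r_t|\le C_1\big(e^{-\kappa t}|r^*|+\sigma\big)+C\epsilon,\label{eq:track}\\
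\Big|\epsilon^2\sum_{t<\tau/\epsilon^2}P(r_t)-\int_0^\tau\E_{K(\bar x(\tau'))}P(r)\,d\tau'\Big|\le C\epsilon^{1/4}.\label{eq:moments}
\end{gather}
Here $C_1,\kappa>0$ depend only on $\mathcal C$ and $\eta$. The constant $C$ depends also on $d_0,\Lambda,r^*,P$, the law of the noise and an upper bound for $\tau_1$. None of them depends on the number of weights.
\end{lemma}

\begin{proof}
We may assume that $\epsilon$ is small. Fix a compact neighborhood $\mathcal C'$ of $\mathcal C$ consisting of stable kernels, and shrink $d_0$ so that $K\in\mathcal C'$ within distance $d_0$ of the curve. Steps 1 and 2 apply as long as the iterates are within $d_0/2$ of the curve.

\emph{Step 1: the residual is bounded.} For IU, PM and OMD, let $v_t=-\eta w(r(x_{t+1/2}),\zeta_t)$ and $v_{-1}=0$. Define $u_t$, $Y_t$ and $N_t$ from the true $r_t$ and $v_t$ as before. Suppose that the states up to time $t$ are bounded by a constant $R_1$. We claim that $u_t,v_t=O(1)$ and
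$$x_{t+1/2}=x_t+\epsilon J(x_t)^*u_t+O(\epsilon^2).$$
For PM and OMD this is immediate. For IU we must choose a solution of the implicit equation. Let $W$ be the skew-symmetric matrix with $w(r,0)=Wr$. On bounded sets, the equation for $(x_{t+1}-x_t)/\epsilon$ is $O(\epsilon)$ close in $C^1$ to an affine equation with linear part $I+\eta J^*WJ$. This operator has the bounded inverse $I-\eta J^*(I+\eta WK)^{-1}WJ$, because $WK$ has imaginary spectrum. The contraction principle gives a unique solution in any large fixed ball once $\epsilon$ is small. This is the solution we use, and it satisfies the claim.

Expanding $x_{t+1}=x_t+\epsilon J(x_{t+1/2})^*v_t$ now gives
\begin{equation}\label{eq:expand}
x_{t+1}=x_t+\epsilon J(x_t)^*v_t+\epsilon^2B_{x_t}(N_t)+O(\epsilon^3).
\end{equation}
For CO, the gradient of $\frac12\langle V,V\rangle=\frac12\epsilon^2w^TKw$ is $-\epsilon J^*WKw+\epsilon^2B_x(ww^T)$. So \eqref{eq:expand} holds there too, with $u_t,v_t$ given by \eqref{eq:linear} at $K=K(x_t)$.

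In all cases, \eqref{eq:linear} holds at $K=K(x_t)$ up to errors $O(\epsilon)$, and $K(x_{t+1})-K(x_t)=O(\epsilon)$. The norms defined by $|Y|_K^2=\sum_{j\ge0}|A(K)^jY|^2$ are uniformly equivalent and Lipschitz in $K\in\mathcal C'$. Each $A(K)$ contracts its norm by a factor $e^{-\kappa}$, with $\kappa>0$ uniform on $\mathcal C'$. Therefore
$$|Y_{t+1}|_{K(x_{t+1})}\le e^{-\kappa}|Y_t|_{K(x_t)}+C_0\sigma+O(\epsilon),$$
where $C_0$ depends only on $\mathcal C'$ and $\eta$, and only the last term depends on $R_1$. Choosing $R_1$ large and then $\epsilon$ small, we get $|Y_t|\le R_1$ by induction. The second bound in \eqref{eq:track} follows too.

\emph{Step 2: removing the oscillation from the weights.} We construct $\pi_t$ and $\xi_t=O(1)$ with
$$x_t=\pi_t+\epsilon J(\pi_t)^*\xi_t,\qquad\Phi(\pi_t)=0,$$
starting from $\pi_0=x_0$ and $\xi_0=0$. Consider the map $(\pi,e)\mapsto(\pi+J(\pi)^*e,\Phi(\pi))$. Its derivative at $(\pi_t,0)$ is $(h,e)\mapsto(h+J^*e,Jh)$. This has a bounded inverse, since the preimage of $(a,b)$ is given by $e=K^{-1}(Ja-b)$ and $h=a-J^*e$. The second derivative of the map is bounded. As $x_{t+1}-\pi_t=O(\epsilon)$, the inverse function theorem gives $\pi_{t+1}$ and $\xi_{t+1}$ with $h_t:=\pi_{t+1}-\pi_t=O(\epsilon)$ and $\xi_{t+1}=O(1)$. Expanding $\Phi$ at $\pi_{t+1}$, we find
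\begin{equation}\label{eq:xi}
\xi_{t+1}=K(\pi_{t+1})^{-1}(r_{t+1}+r^*)+O(\epsilon).
\end{equation}
By Step 1, the bound on $\xi_t$ thus does not grow along the induction.

In these coordinates, \eqref{eq:expand} reads
$$h_t+\epsilon J(\pi_t)^*(\xi_{t+1}-\xi_t)+O(\epsilon\norm{h_t})=\epsilon J(\pi_t)^*v_t+\epsilon^2B_{\pi_t}(v_t\xi_t^T+N_t)+O(\epsilon^3).$$
Apply $\Pi(\pi_t)$, which annihilates both terms containing $J(\pi_t)^*$. Since $\Phi$ vanishes at $\pi_t$ and $\pi_{t+1}$, we have $\Pi(\pi_t)h_t=h_t+O(\norm{h_t}^2)$. We conclude first that $h_t=O(\epsilon^2)$, and then that
\begin{equation}\label{eq:slowstep}
\pi_{t+1}-\pi_t=\epsilon^2\,\Pi(\pi_t)B_{\pi_t}(v_t\xi_t^T+N_t)+O(\epsilon^3).
\end{equation}

\emph{Step 3: averaging.} Cut time into blocks of length $\ell=\lceil1/\epsilon\rceil$. Stop at the first block whose starting time $t_0$ has $\norm{\pi_{t_0}-\bar x(\epsilon^2t_0)}>d_0/4$. Within any earlier block, $x_t$ and $\pi_t$ stay within $O(\epsilon)$ of $\pi_{t_0}$ by \eqref{eq:slowstep}. So Steps 1 and 2 apply throughout the block, and $K(x_t)=K_0+O(\epsilon)$ with $K_0=K(\pi_{t_0})$. By contraction, $(r_t,u_t,v_t)$ stays within $O(\epsilon)$ of the linear model with kernel $K_0$, started from $Y_{t_0}$ and driven by the same noise.

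Take a polynomial of degree at most two in the variables of this linear model. It is bounded, and its conditional mean $j$ steps ahead differs from its stationary mean by $O(e^{-\kappa j})$. Conditionally on the past, its block average therefore differs from its stationary mean by $O(\ell^{-1/2})$ in $L^2$. Apply this to $P(r_t)$ and to the entries of $v_t(K_0^{-1}(r_t+r^*))^T+N_t$. The latter matrix has stationary mean $M(K_0)$, because $\E_{K_0}v_t=0$. Let $e_{t_0}$ be the sum of the absolute deviations, so that $\E e_{t_0}=O(\sqrt\epsilon)$. By \eqref{eq:xi} and \eqref{eq:slowstep},
$$\pi_{t_0+\ell}-\pi_{t_0}=\epsilon^2\ell\,\Big(\Pi(\pi_{t_0})B_{\pi_{t_0}}(M(K_0))+O(e_{t_0}+\epsilon)\Big).$$
This is a perturbed Euler scheme for \eqref{eq:flow}, whose vector field is bounded and Lipschitz near the curve. By Markov's inequality, the sum of $\epsilon^2\ell e_{t_0}$ over the blocks before stopping is at most $\epsilon^{1/4}$, except with probability $O(\epsilon^{1/4})$. On this event, Gronwall's inequality gives $\norm{\pi_t-\bar x(\epsilon^2t)}=O(\epsilon^{1/4})$. In particular we never stop, which proves \eqref{eq:track}. Summing the block averages of $P$ proves \eqref{eq:moments}.
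\end{proof}

\subsection{Implicit Bias of IU, PM, OMD and CO}

The slow flow is simplest when the discriminator is linear in its weights and its features are white under the data distribution. Let $\Psi$ be an antiderivative of $\mu(S)/S$ on $(0,S_*)$.

\begin{theorem}\label{thm:bias}
Suppose that $g$ is linear, $K_g=I$ and $\Sigma=\nu I$. For any smooth generator, the flow that the weights follow in Lemma \ref{lem:average} is
$$\frac{d\theta}{d\tau}=\frac{\eta^2\nu}{4}\,\Pi(\theta)\,\nabla\tr\Psi\big(\eta^2K_f(\theta)\big).$$
For IU, PM and OMD, $\Psi$ is strictly increasing and $\Psi(S)\sim\frac12\log S$ as $S\downarrow0$. For CO, $\Psi$ is strictly decreasing and $\Psi(S)\sim-\frac32\log S$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:linear}(b), $M_f=\frac12\eta^4\nu\,\Psi'(\eta^2K_f)$. Only this block enters the generator's equation. We have $\nabla K_{kl}=\nabla^2\Phi_k\nabla\Phi_l+\nabla^2\Phi_l\nabla\Phi_k$, and $M_f$ is symmetric. So the generator's component of $B(M)$ is
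$$\frac12\sum_{k,l}(M_f)_{kl}\nabla(K_f)_{kl}=\frac{\eta^2\nu}{4}\nabla\tr\Psi(\eta^2K_f).$$
The properties of $\Psi$ follow from those of $\mu$.
\end{proof}

To leading order in $\eta$, then, IU, PM and OMD perform gradient ascent on $\log\det K_f$ along the equilibria, and CO performs gradient descent on it. The second derivative terms that prevented the analysis of CO in \cite{du} are exactly what separates it from PM.

\subsection{Collapse of PM and OMD}

We now take a class conditional Wasserstein GAN. There are finitely many classes $c$, each with a fixed embedding $e_c\in\R^d$. The generator is
$$G_\theta(c,z)=\frac1{\sqrt m}\sum_{j=1}^ma_j\relu\big(b_j\cdot(e_c+z)\big),\qquad z\sim\mathcal N(0,I_d),$$
where both $a_j\in\R^{d'}$ and $b_j\in\R^d$ are trained. As in \cite{miyato}, the discriminator scores a sample of class $c$ by its inner product with a learned vector $g_c(\omega)$. The payoff is then $U_\zeta$, where $f$ lists the means $\E_zG_\theta(c,z)$ and $y$ lists the class means of the data. We call the case of a single class with $e_c=0$ \emph{unconditional}. With a linear discriminator, it is the mean matching problem considered in \cite{daskalakis,balaji}.

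The discriminator network is
$$g(\omega)=\frac1{\sqrt m}\sum_{j=1}^m(-1)^j\chi(\omega_j).$$
Here $\chi$ is a smooth map into $\R^n$ with bounded derivatives of orders one to three, and its Jacobian satisfies $\chi'\chi'^T\succeq\lambda I$ for some $\lambda>0$. This covers a hidden layer of smoothed leaky ReLU units acting on one-hot labels. The choice $\chi(\omega)=\omega$ gives the \emph{linear discriminator}, with $K_g=I$.

We take $m$ even and use the paired initialization of \cite{chizat}, which makes both outputs zero:
$$(a_{2j},b_{2j},\omega_{2j})=(-a_{2j-1},b_{2j-1},\omega_{2j-1}),\qquad|a_j|\le1,\qquad|b_j|=1 .$$
We assume that initially every $S_k$ lies in $[2\delta_0,S_*-2\delta_0]$, for some $\delta_0>0$ independent of $m$. This says that the initial NTK is well conditioned and that the linear model is stable at the chosen step size. In the unconditional case it holds for every sufficiently small $\eta$.

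\begin{theorem}\label{thm:collapse}
Train this GAN with OMD or with either version of PM. There are constants $\tau_0,C_1,\kappa>0$, and for every $R>0$ constants $C_R,\kappa_R,T_R>0$, all independent of $m$, such that the following hold with probability at least $1-C_Rm^{-1/8}$.
\begin{enumerate}
\item[(a)] For all $t\le\tau_0m$,
$$|r_t|\le C_1\big(e^{-\kappa t}|y|+\sigma\big)+C_Rm^{-1/2}.$$
The constants $C_1$ and $\kappa$ do not depend on $y$ or on the noise.
\item[(b)] Before time $T_Rm$, there is a window of at least $\kappa_Rm$ consecutive steps on which the average of $|r_t|^2=|f(\theta_t)-y|^2+|g(\omega_t)|^2$ exceeds $R$. For OMD, $T_R$ does not depend on $R$.
\item[(c)] Suppose that the discriminator is linear, and that either the GAN is unconditional or $\Sigma$ is a multiple of $I$. Then (b) holds for the generator's error $|f(\theta_t)-y|^2$ alone.
\end{enumerate}
\end{theorem}

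\begin{proof}
For all weights we have $\lambda I\preceq K_g\preceq\lambda'I$, where $\lambda'$ depends only on $\chi$. For $0<\delta\le\delta_0$, let $\mathcal C_\delta$ be the set of kernels satisfying these bounds and having every $S_k\in[\delta,S_*-\delta]$. It is a compact set of stable kernels, so $M$ is bounded on it. Run the slow flow from $x_0$ until the first time $\tau_\delta$ at which some $S_k$ equals $\delta$ or $S_*-\delta$. We will bound $\tau_\delta$ and check the hypotheses of Lemma \ref{lem:average}, uniformly in $m$.

The generator's part of $\Phi$ is $\frac1m\sum_j\phi(a_j,b_j)$, where
$$\phi(a,b)=\big(h_c(b)\,a\big)_c,\qquad h_c(b)=\E_z\relu\big(b\cdot(e_c+z)\big).$$
Each $h_c$ is positively homogeneous of degree one, and it is smooth and strictly positive on $b\ne0$. If we omit the projection $\Pi$ from the generator's equation, every neuron $(a,b)$ follows the same vector field
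\begin{equation}\label{eq:neuron}
\sum_{k,l}(M_f)_{kl}\,\nabla^2\phi_k\nabla\phi_l .
\end{equation}
Since $\phi$ is odd in $a$, this field is equivariant under $(a,b)\mapsto(-a,b)$. The neurons therefore stay paired, and the generator's part of $\Phi$ stays zero. So the projection has no effect, and \eqref{eq:neuron} is the generator's slow flow.

Homogeneity gives $a\cdot\nabla_a\phi_k=\phi_k=b\cdot\nabla_b\phi_k$. Differentiating these identities in the direction $\nabla\phi_l$ and using \eqref{eq:neuron}, we get
\begin{equation}\label{eq:norms}
\frac{d|a|^2}{d\tau}=\sum_{k,l}\Delta_{kl}\,\nabla_b\phi_k\cdot\nabla_b\phi_l,\qquad
\frac{d|b|^2}{d\tau}=\sum_{k,l}\Delta_{kl}\,\nabla_a\phi_k\cdot\nabla_a\phi_l .
\end{equation}
Before $\tau_\delta$, the right sides are bounded in absolute value by $C_\delta|a|^2$ and $C_\delta|b|^2$. Hence
\begin{equation}\label{eq:apriori}
|a_j|^2\le e^{C_\delta\tau},\qquad e^{-C_\delta\tau}\le|b_j|^2\le e^{C_\delta\tau}.
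\end{equation}
The discriminator's neurons move with bounded speed. Thus the flow exists until $\tau_\delta$.

Now let $Q=\frac1m\sum_j(|a_j|^2+|b_j|^2)$. Adding the two equations in \eqref{eq:norms} and applying Lemma \ref{lem:linear}(b),
\begin{equation}\label{eq:growth}
\frac{dQ}{d\tau}=\tr(K_f\Delta)=\eta^2\sum_k\nu_k\mu(S_k)\ge n\eta^2\lambda\,\lambda_{\min}(\Sigma)\,\mu_\delta .
\end{equation}
Here we may take $\mu_\delta=3/14$ for OMD and $\mu_\delta=\delta^2/2$ for PM. On the other hand, $h_c(b)\ge h_0|b|$ for some $h_0>0$, and so $|\nabla h_c|\ge h_0$ by homogeneity. This gives $\tr K_f\ge h_0^2Q$, and therefore
$$\eta^2\lambda h_0^2\,Q\le\eta^2\tr(K_fK_g)=\sum_kS_k\le nS_* .$$
Comparing with \eqref{eq:growth},
\begin{equation}\label{eq:time}
\tau_\delta\le\frac{S_*}{\eta^4\lambda^2h_0^2\,\lambda_{\min}(\Sigma)\,\mu_\delta}.
\end{equation}
This bound is independent of $m$, and for OMD it is independent of $\delta$.

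By \eqref{eq:apriori} and \eqref{eq:time}, the generator's neurons stay in a compact subset of $\{b\neq0\}$ that does not depend on $m$. So Lemma \ref{lem:average} applies on $[0,\tau_\delta]$ with constants independent of $m$. Moreover $K(\bar x(\tau))$ is Lipschitz in $\tau$, uniformly in $m$. In particular $\tau_{\delta_0}\ge\tau_0$ for a constant $\tau_0>0$, and \eqref{eq:track} with $\mathcal C=\mathcal C_{\delta_0}$ proves (a).

At time $\tau_\delta$, some $S_k$ equals $\delta$ or $S_*-\delta$. The $\nu_k$ are bounded below. So by Lemma \ref{lem:linear}(c) we can choose $\delta$, depending on $R$ but not on $m$, such that in either case $\E_K|r|^2\ge3R$ at that time. By the Lipschitz bound, $\E_K|r|^2\ge2R$ on an interval $[\tau_\delta-2\kappa_R,\tau_\delta]$ with $\kappa_R$ independent of $m$. Applying \eqref{eq:moments} with $P(r)=|r|^2$ at both ends of this interval proves (b) for large $m$. For the remaining $m$ we enlarge $C_R$.

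For (c), it suffices to bound all $S_k$ from below along the flow, independently of $m$ and $\delta$. For small $\delta$ the exit must then occur at $S_*-\delta$, where the generator's variance is large by Lemma \ref{lem:linear}(c), and we can use $P(p,g)=|p|^2$.

If $\Sigma$ is a multiple of $I$, Theorem \ref{thm:bias} shows that $\sum_k\Psi(S_k)$ is nondecreasing. The function $\Psi$ is bounded above on $(0,S_*)$ and tends to $-\infty$ at zero, so the lower bound follows.

In the unconditional case, $\phi(a,b)=a|b|/\sqrt{2\pi}$, so
\begin{equation}\label{eq:uncond}
K_f=\frac1{2\pi m}\sum_j\big(|b_j|^2I+a_ja_j^T\big),\qquad\frac{d|b_j|^2}{d\tau}=\frac{|b_j|^2}{2\pi}\tr\Delta .
\end{equation}
Since $K_g=I$, Lemma \ref{lem:linear}(b) gives $\tr\Delta>0$. Hence $|b_j|\ge1$ and $K_f\succeq I/(2\pi)$ throughout.
\end{proof}

For OMD the conclusion also holds for the points $x_{t+1/2}$, since $r(x_{t+1/2})=2r_t-r_{t-1}+O(\epsilon)$. The failure is specific to the last iterate. Taking $P$ linear in \eqref{eq:moments} shows that the running average of the residuals is still $O(m^{-1/8})$ at the end of the bad window.

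The collapse time is explicit for an unconditional GAN with scalar data and a linear discriminator. There \eqref{eq:growth} and \eqref{eq:uncond} give $dS/d\tau=\eta^4\Sigma\,\mu(S)/(2\pi)$. For OMD, the stationary variance along the slow flow is therefore finite before, and diverges at,
$$\tau_*=\frac{\pi}{\eta^4\Sigma}\int_{S(0)}^{1/3}(1+S)(4+9S)\,dS .$$
For small $\eta$, this corresponds to about $13\pi m/(6\eta^4\Sigma)$ steps.

\subsection{Instability with Nonlinear Features}

The same mechanism operates for deep generators and for discriminators that are nonlinear in the sample. Let $G$ be any smooth generator whose weight vector is normalized, and let $\psi$ be any smooth features. Then $f(\theta)=\E_z\psi(G_{\theta/|\theta|}(z))$ is scale invariant, and it is smooth on $\theta\ne0$ when, for instance, $z$ is bounded. In gradient descent on scale invariant models, it is weight decay that shrinks the norm and causes instability \cite{lyu}. Here the method does so by itself.

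\begin{theorem}\label{thm:normalized}
Let $g(\omega)=\omega$. Let $f$ be smooth on $\theta\ne0$ and invariant under positive scaling, and let $y$ be a regular value of $f$, as almost every $y$ is. Run PM or OMD with noise $\epsilon\zeta_t$ from an equilibrium $f(\theta_0)=y$, $\omega_0=0$ whose kernel is stable. For every $R$, with probability at least $1-C_R\epsilon^{1/4}$, we have $|f(\theta_t)-y|^2>R\epsilon^2$ at some time $t\le T_R/\epsilon^2$. For OMD one can take $T_R=14|\theta_0|^2/(3\eta^2\tr\Sigma)$ for every $R$.
\end{theorem}

\begin{proof}
Scale invariance gives $\theta\cdot\nabla f_k=0$, so $\Pi\theta=\theta$ and $\nabla^2f_k\,\theta=-\nabla f_k$. Along the slow flow,
$$\frac{d|\theta|^2}{d\tau}=-\tr(K_f\Delta)=-\eta^2\sum_k\nu_k\mu(S_k)\le-\eta^2\mu_\delta\tr\Sigma$$
as long as every $S_k\le S_*-\delta$, with $\mu_\delta$ as in \eqref{eq:growth}. The set $\{|\theta|=1,\ f(\theta)=y\}$ is compact, and $K_f\succ0$ on it. Since $K_f(\theta)=|\theta|^{-2}K_f(\theta/|\theta|)$, every $S_k$ lies between two positive constants times $|\theta|^{-2}$. So until some $S_k$ reaches $S_*-\delta$, the flow stays in a compact subset of $\{\theta\ne0\}$ on which $K$ is stable. This must happen by time $|\theta_0|^2/(\eta^2\mu_\delta\tr\Sigma)$. We finish with Lemma \ref{lem:linear}(c) and \eqref{eq:moments}, as in Theorem \ref{thm:collapse}.
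\end{proof}

\section{A Note on Postponing Early Stopping}

Stationarity of the covariance of $K^{-1}r_t$ gives the identity
\begin{equation}\label{eq:stationary}
\E_K\big[v_t(K^{-1}r_t)^T+K^{-1}r_tv_t^T+v_tv_t^T\big]=0 .
\end{equation}
For IU, PM and OMD it follows that $M+M^T=\E_K[uv^T+vu^T-vv^T]$. When a player's prediction $u$ is close to its actual step $v$, this is close to $\E_K[vv^T]\succeq0$. Thus the growth comes from evaluating the generator's \emph{own} Jacobian a full step ahead. The damping, in contrast, comes from predicting the \emph{opponent's} output.

The two effects can be separated. In PM or OMD, keep $x_{t+1/2}$ and the discriminator's update, and give the generator a midpoint step against the predicted discriminator:
$$\theta_{t+1}=\theta_t-\eta\nabla_\theta U\Big(\theta_t-\frac\eta2\nabla_\theta U(\theta_t,\omega_{t+1/2}),\ \omega_{t+1/2}\Big).$$
We have dropped $\zeta$ from the notation because $\nabla_\theta U$ does not depend on it.

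\begin{theorem}\label{thm:fix}
In the setting of Theorem \ref{thm:collapse}(c), use this modified method. In the unconditional case, assume also that $\eta^2<\pi S_*$. Then there are $C_1,\kappa>0$ such that for every fixed $\tau$, with probability at least $1-C_\tau m^{-1/8}$,
$$|r_t|\le C_1\big(e^{-\kappa t}|y|+\sigma\big)+C_\tau m^{-1/2}\qquad\text{for all }t\le\tau m .$$
\end{theorem}

\begin{proof}
The linear model is unchanged. The expansion \eqref{eq:expand} holds with the generator's block of $N_t$ replaced by that of $\frac12v_tv_t^T$, so the proof of Lemma \ref{lem:average} applies with this $N_t$. By \eqref{eq:stationary}, we now have $\Delta=0$.

If $\Sigma$ is a multiple of $I$, then $M_f$ is diagonal in the basis $o_k$ as before. Hence $M_f=0$ and the slow flow is constant. In the unconditional case, \eqref{eq:norms} shows that every $|a_j|$ and $|b_j|$ is constant, so \eqref{eq:uncond} gives $I/(2\pi)\preceq K_f\preceq I/\pi$. In both cases the kernel stays in one compact set of stable kernels for all time, and \eqref{eq:track} gives the claim.
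\end{proof}

\section{Future Work}

Theorem \ref{thm:collapse} shows that the largest error tends to infinity with the width. It does not give the rate, and it does not describe training after the kernel reaches the boundary of the stable set. Likewise, Theorem \ref{thm:fix} covers every time of order $m$, but not all time.

We also kept the discriminator's kernel bounded below, used no regularization, and sampled only the real data. Sampling the latent variable should add a diffusion to the slow flow, and weight decay should compete with the growth in \eqref{eq:growth}. These extensions, together with adaptive step sizes, would be needed to decide how much of the collapse reported in \cite{brock} is due to this mechanism.

\end{document}
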